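# A SHORT PROOF OF THE BICONJUGATE FORMULA FOR PERTURBATION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a proper convex lower semicontinuous function on a product $X\times Y$ of normed spaces, with $\Phi(\cdot,0)$ proper. Boţ and Grad characterized the equality $(\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)$ on the bidual. They showed that it holds under a closedness-type condition and, in Banach spaces, under an interiority-type condition. We give a short proof of these results from the Hahn–Banach theorem, the Fenchel–Moreau theorem and the open mapping theorem for linear operators. In the interiority case the multiplier is constructed algebraically, and it is continuous because it lifts to a positive functional on a weighted $\ell^1$ space. The proof works in separated locally convex spaces, which must be Fréchet in the interiority case. It also characterizes when the biconjugate of a proper supremum of proper convex lower semicontinuous functions is the supremum of their biconjugates.

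*Mathematics Subject Classification*: 46N10, 49N15, 46A30.

*Key words and phrases*: Biconjugate functions, Perturbation functions, Regularity conditions, Automatic continuity.

## 1. Introduction

The biconjugate of a convex function on a non-reflexive space lives on the bidual, where the usual calculus rules may fail. Maxima of two functions were studied in [7, 4], and several further operations in [16]. Countable suprema that are continuous at some point were treated recently in [6]. Boţ and Grad [2] derived formulae for sums, compositions and constrained problems from the single identity

$$(\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)$$

for a perturbation function $\Phi$. Their main result [2, Theorems 2.1 and 2.2] characterizes this identity and gives two sufficient conditions for it. As they note, the characterization and the interiority-type condition can also be deduced from Zălinescu's [16, Proposition 6].

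The proof in [2] passes through the third dual and quotes three duality results: a Moreau–Rockafellar type formula [3], a characterization of stable strong duality [3, 5], and the duality theorem [15, Theorem 2.7.1]. The last one carries the real difficulty, and there are two standard routes to theorems of its kind. Attouch and Brezis [1] prove weak\* closedness on the dual side by means of the Banach–Dieudonné–Krein–Šmulian theorem. The other route shows that a projected sublevel set of $\Phi$ is a relative neighbourhood of the origin, and then constructs a continuous multiplier. It needs the Robinson–Ursescu theorem [11, 14], or a category argument followed by successive approximations, as in [13, Section 4].

Our simplification is to construct the multiplier first, without any topology. Its continuity then follows from a short lemma on linear functionals. We need no neighbourhood estimate for $\Phi$, no open mapping theorem for convex sets and no weak\* compactness, and the argument is the same in Banach and in Fréchet spaces. The characterization and the closedness-type case follow from two applications of the Fenchel–Moreau theorem on $X^*$; this part streamlines the argument of [2]. Section 2 contains the proof, and Section 3 applies it to suprema.

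All spaces are real. Unless stated otherwise, $X$ and $Y$ are separated locally convex spaces. Each of their duals $X^*$, $Y^*$ carries a fixed locally convex topology at least as fine as the weak\* topology. Choosing the dual norms, for normed $X$ and $Y$, gives the setting of [2, Section 2]. The dual of $X^*$ is $X^{**}$, and we regard $X$ as a subspace of it. Conjugates of functions on $X^*$ are taken on $X^{**}$, and likewise for $Y$ and for products.

We write $\operatorname{cl}$ for closures and lower semicontinuous hulls in the given topology, and $\operatorname{cl}_{w^*}$ for those in the weak\* topology. The symbols $\operatorname{dom}$, $\operatorname{epi}$, $\operatorname{co}$ and $\Pr$ denote domain, epigraph, convex hull and projection. For a convex set $A$ containing $0$, the relation $0\in\operatorname{sqri}(A)$ means that $\bigcup_{t>0}tA$ is a closed linear subspace.

We use only the following classical theorems (see [12, Chapters 2 and 3] and [15, Section 2.3]).

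- *Hahn–Banach.* A real-valued sublinear function on a vector space has a linear minorant. A continuous linear functional on a subspace of a locally convex space has a continuous linear extension to the whole space.
- *Fenchel–Moreau.* On a separated locally convex space, if a convex function has a continuous affine minorant, then its lower semicontinuous hull is the supremum of all such minorants. Every proper convex lower semicontinuous function has one.
- *Open mapping.* A continuous linear surjection between Fréchet spaces is open.

We begin with two lemmas.

**Lemma 1.1.** *Let $E\subseteq X^*\times\mathbb R$ be convex with $E+(\{0\}\times\mathbb R_+)\subseteq E$, and put $\eta(x^*)=\inf\{r:(x^*,r)\in E\}$. Assume that the restriction $f$ of $\eta^*$ to $X$ is proper. Then $f^*=\operatorname{cl}_{w^*}(\eta)$, and*

$$f^{**}=\eta^*\iff \operatorname{cl}(\eta)=\operatorname{cl}_{w^*}(\eta)\iff \operatorname{cl}(E)=\operatorname{cl}_{w^*}(E).$$

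*In particular, $f^{**}=\eta^*$ when $E$ is $w^*$-closed.*

*Proof.* For $x_0\in\operatorname{dom}(f)$, the convex functions $\eta$ and $f^*$ both have the $w^*$-continuous affine minorant $\langle\cdot,x_0\rangle-f(x_0)$. The Fenchel–Moreau theorem for the weak\* topology gives $\operatorname{cl}_{w^*}(\eta)=f^*$.

The equality $f^{**}=\eta^*$ says that $f^*$ and $\eta$ have the same continuous affine minorants. By the Fenchel–Moreau theorem for the given topology, this means that $\operatorname{cl}(\eta)=\operatorname{cl}(f^*)=f^*$. The second equivalence follows from $E\subseteq\operatorname{epi}(\eta)\subseteq\operatorname{cl}(E)$. ∎

The second lemma is a variant of the classical theorem that positive functionals are continuous on a complete metrizable space ordered by a closed generating cone (cf. Klee [10]). Here the positivity set is a linear image of a closed convex set, and need not be closed itself.

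**Lemma 1.2.** *Let $P:V\to U$ be a continuous linear map between Fréchet spaces, and let $D\subseteq V$ be a closed convex set such that $P(D)$ spans $U$. Then every linear functional $u:U\to\mathbb R$ that is nonnegative on $P(D)$ is continuous.*

*Proof.* Let the seminorms $\|\cdot\|_1\le\|\cdot\|_2\le\cdots$ define the topology of $V$. Let $W$ be the Fréchet space of all real families $\lambda=(\lambda_d)_{d\in D}$ with

$$N_k(\lambda):=\sum_{d\in D}|\lambda_d|\,(1+\|d\|_k)<+\infty\quad\text{for all }k.$$

When $V$ is a Banach space, $W$ is just a weighted $\ell^1(D)$. The linear map

$$Q:W\to U,\qquad Q\lambda=P\Big(\sum_{d\in D}\lambda_d\,d\Big),$$

is continuous. It is onto because $P(D)$ spans $U$.

If $\lambda\ge0$ and $\lambda\ne0$, then $\sum\lambda_d d\big/\sum\lambda_d$ is a limit of convex combinations of points of $D$, so it lies in $D$. Hence $\varphi=u\circ Q$ satisfies $\varphi(\lambda)\ge0$ whenever $\lambda\ge0$.

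This forces $\varphi$ to be continuous. Otherwise there are $\lambda^n\in W$ with $N_n(\lambda^n)\le2^{-n}$ and $\varphi(\lambda^n)\ge n$. Then $\mu=\sum_n|\lambda^n|$ belongs to $W$ and $\mu\ge\lambda^n$, so $\varphi(\mu)\ge n$ for every $n$, which is impossible.

Since $Q$ is open, $Q(\{|\varphi|<1\})$ is a neighbourhood of $0$ in $U$. On it $|u|<1$, so $u$ is continuous. ∎

**Remark 1.1.** The argument for the continuity of $\varphi$ is the usual one for Banach lattices, and the use of infinite convex combinations is familiar from the theory of convex series [8]. Closest in spirit is the work of de Jeu and Messerschmidt [9]. They deduce an open mapping theorem for cones from the linear one, by symmetrizing a convex set and proving that its Minkowski functional is a complete norm. Since we only need the continuity of one functional, we can omit both steps.

## 2. The Biconjugate of a Perturbation Function

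Let $\Phi:X\times Y\to\overline{\mathbb R}$ be proper and convex, with $0\in\Pr_Y(\operatorname{dom}(\Phi))$. Put

$$f=\Phi(\cdot,0),\qquad \eta=\inf_{y^*\in Y^*}\Phi^*(\cdot,y^*),\qquad E=\Pr\nolimits_{X^*\times\mathbb R}(\operatorname{epi}(\Phi^*)).$$

Then $f$ is proper, $E$ is convex, $E+(\{0\}\times\mathbb R_+)\subseteq E$, and $\eta(x^*)=\inf\{r:(x^*,r)\in E\}$. The definition of the conjugate gives

$$f^*\le\eta\qquad\text{and}\qquad \eta^*=\Phi^{**}(\cdot,0).\tag{1}$$

The next two statements contain [2, Theorems 2.1 and 2.2].

**Theorem 2.1.** *The inequality $(\Phi(\cdot,0))^{**}\ge\Phi^{**}(\cdot,0)$ holds on $X^{**}$. If $\Phi$ is lower semicontinuous, then $f^*=\operatorname{cl}_{w^*}(\eta)$, and*

$$(\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)\iff\operatorname{cl}(\eta)=\operatorname{cl}_{w^*}(\eta).$$

*Proof.* The inequality follows from (1) by conjugation. If $\Phi$ is lower semicontinuous, then $\Phi^{**}=\Phi$ on $X\times Y$ by the Fenchel–Moreau theorem. By (1), the restriction of $\eta^*$ to $X$ is then $f$, and Lemma 1.1 applies. ∎

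**Theorem 2.2.** *Let $\Phi$ be lower semicontinuous, and assume one of the following conditions:*

$(RC)$  *$\Pr_{X^*\times\mathbb R}(\operatorname{epi}(\Phi^*))$ is $w^*$-closed;*

$(RC')$  *$X$ and $Y$ are Fréchet spaces and $0\in\operatorname{sqri}(\Pr_Y(\operatorname{dom}(\Phi)))$;*

$(RC'')$  *$Y$ is finite dimensional and $0\in\operatorname{sqri}(\Pr_Y(\operatorname{dom}(\Phi)))$.*

*Then $(\Phi(\cdot,0))^{**}=\Phi^{**}(\cdot,0)$.*

*Proof.* Under $(RC)$ this is the last assertion of Lemma 1.1. We show that each of the other two conditions gives $E=\operatorname{epi}(f^*)$, and hence $(RC)$. The inclusion $E\subseteq\operatorname{epi}(f^*)$ follows from (1).

Fix $(x^*,c)\in\operatorname{epi}(f^*)$, and let $Z$ be the closed subspace $\bigcup_{t>0}t\Pr_Y(\operatorname{dom}(\Phi))$. Consider the closed convex set

$$D=\{(x,y,r)\in X\times Z\times\mathbb R:\ \Phi(x,y)-\langle x^*,x\rangle+c\le r\},$$

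the projection $P(x,y,r)=(y,r)$, and the convex cone $K=\bigcup_{t>0}tP(D)$. The cone $K$ projects onto $Z$. Since $f^*(x^*)\le c$, it contains no point $(0,r)$ with $r<0$. Therefore

$$q(y)=\inf\{r:(y,r)\in K\}$$

is finite on $Z$: if $(y,r)$ and $(-y,s)$ lie in $K$, then $-s\le q(y)\le r$. As $K$ is a convex cone, $q$ is sublinear, so it has a linear minorant $\ell:Z\to\mathbb R$.

The functional $(y,r)\mapsto r-\ell(y)$ is nonnegative on $P(D)$. The set $P(D)$ spans $Z\times\mathbb R$, because it contains a vertical half-line and its first projection spans $Z$. Under $(RC')$, Lemma 1.2 with $V=X\times Z\times\mathbb R$ and $U=Z\times\mathbb R$ shows that $\ell$ is continuous. Under $(RC'')$ continuity is automatic.

Extend $\ell$ to some $y^*\in Y^*$. Then

$$\langle y^*,y\rangle\le\Phi(x,y)-\langle x^*,x\rangle+c\quad\text{for all }(x,y)\in\operatorname{dom}(\Phi).$$

This says that $\Phi^*(x^*,y^*)\le c$, so $(x^*,c)\in E$. ∎

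**Remark 2.1.** The passage from $K$ to $q$ is the standard device behind M. Riesz's extension theorem and the sandwich theorems (cf. [13, Section 2]). The equality $E=\operatorname{epi}(f^*)$ is known, also in Fréchet spaces [15, Theorem 2.7.1]; our contribution is the proof. Baire's theorem enters only through the linear open mapping theorem. Some such input is to be expected. If $\Phi$ is the indicator function of the graph of a continuous linear surjection $A$ between Banach spaces, the equality reads $A^*(Y^*)=(\ker A)^\perp$, which is the closed range theorem for $A$.

**Remark 2.2.** The formulae for constrained problems, sums and compositions in [2, Sections 2 and 3] are obtained there by specializing $\Phi$ in these two theorems, so the same proof serves for them. The extension to locally convex spaces was anticipated in [2, Remark 4.3].

## 3. The Biconjugate of a Supremum

Let $(f_t)_{t\in T}$ be a nonempty family of proper convex functions on $X$ such that $f=\sup_{t\in T}f_t$ is proper. Put

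$$E_T=\operatorname{co}\Big(\bigcup_{t\in T}\operatorname{epi}(f_t^*)\Big).$$

The first statement contains [2, Theorem 4.2] and adds a necessary and sufficient condition.

**Theorem 3.1.** *The inequality $f^{**}\ge\sup_{t\in T}f_t^{**}$ holds. If every $f_t$ is lower semicontinuous, then equality holds if and only if $\operatorname{cl}(E_T)=\operatorname{cl}_{w^*}(E_T)$. In particular, it then holds under the condition*

$(RC_T)$  *$E_T$ is $w^*$-closed.*

*Proof.* The inequality follows from $f\ge f_t$. The set $E_T$ is convex and stable under upward translations; let $\eta$ be associated with it as in Lemma 1.1. A linear function has the same supremum over a set as over its convex hull, so

$$\eta^*(x^{**})=\sup_{(x^*,r)\in E_T}\{\langle x^{**},x^*\rangle-r\}=\sup_{t\in T}f_t^{**}(x^{**}).$$

If every $f_t$ is lower semicontinuous, this function equals $f$ on $X$, and Lemma 1.1 applies. ∎

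We turn to the formula with convex combinations in [2, Theorem 4.1]. Give $\mathbb R^T$ the product topology, so that its dual consists of the finitely supported families. Let $\mathcal B$ be the set of nonnegative finitely supported families with sum $1$, and let $\Delta\subseteq\mathbb R^T$ be the line of constant families.

On $D_0=\bigcap_{t\in T}\operatorname{dom}(f_t)$ define $F(x)=(f_t(x))_{t\in T}$. For $\lambda\in\mathcal B$, let $f_\lambda$ equal $\sum_t\lambda_tf_t$ on $D_0$ and $+\infty$ elsewhere. Finally, put $\theta=\inf_{\lambda\in\mathcal B}f_\lambda^*$.

**Theorem 3.2.** *The inequality $f^{**}\ge\sup_{\lambda\in\mathcal B}f_\lambda^{**}$ holds. Suppose that every $f_t$ is lower semicontinuous. Then $f^*=\operatorname{cl}_{w^*}(\theta)$, and the inequality is an equality if and only if $\operatorname{cl}(\theta)=\operatorname{cl}_{w^*}(\theta)$. This is the case under $(RC_T)$, and under each of the conditions*

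$(RC_T')$  *$T$ is at most countable, $X$ is a Fréchet space and $0\in\operatorname{sqri}(F(D_0)-\Delta+\mathbb R^T_+)$;*

$(RC_T'')$  *$T$ is finite.*

*Proof.* Take $Y=\mathbb R^T$ and $\Phi(x,y)=\sup_{t\in T}\{f_t(x)-y_t\}$. This function is proper and convex, and $\Phi(\cdot,0)=f$. It is lower semicontinuous when all the $f_t$ are.

For real $r$, we have $\Phi(x,y)\le r$ exactly when $x\in D_0$ and $y=(f_t(x)-r)_{t\in T}+s$ for some $s\in\mathbb R^T_+$. Hence $\Pr_Y(\operatorname{dom}(\Phi))=F(D_0)-\Delta+\mathbb R^T_+$, and

$$\Phi^*(x^*,-\lambda)=\sup_{x\in D_0,\ r\in\mathbb R,\ s\ge0}\Big\{\langle x^*,x\rangle-\sum_t\lambda_tf_t(x)+r\Big(\sum_t\lambda_t-1\Big)-\langle\lambda,s\rangle\Big\}.$$

The right-hand side is $f_\lambda^*(x^*)$ for $\lambda\in\mathcal B$, and $+\infty$ otherwise. Thus the function $\eta$ of Section 2 is $\theta$, and $\Phi^{**}(\cdot,0)=\theta^*=\sup_{\lambda\in\mathcal B}f_\lambda^{**}$. Theorem 2.1 gives the inequality, the formula for $f^*$ and the equivalence.

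Condition $(RC_T')$ implies $(RC')$. For finite $T$ we have $\Pr_Y(\operatorname{dom}(\Phi))=\mathbb R^T$, so $(RC'')$ holds. In both cases Theorem 2.2 applies.

If $\lambda$ is the unit vector at $t$, then $f_\lambda\ge f_t$. So under $(RC_T)$, Theorem 3.1 gives $\sup_{\lambda}f_\lambda^{**}\ge\sup_tf_t^{**}=f^{**}$. ∎

**Remark 3.1.** In [2], condition $(RC_T')$ is printed with $\prod_tf_t(D_0)$ in place of $F(D_0)$. The proof given there uses the joint range $F(D_0)$, and the condition has to be read in that way. Indeed, take $X=c_0$, with the norm topology on $X^*$, and $f_t(x)=x_t$ for $t\in\mathbb N$. The Cartesian product is all of $\mathbb R^{\mathbb N}$, so the literal condition holds. Here $f\ge0$, and hence $f^{**}\ge0$. However, every $f_\lambda^{**}$ takes the value $-1$ at $(-1,-1,\dots)\in\ell^\infty$.
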